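\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Communication Lower Bounds for Data Partitioned on Features:\\
A Short Proof by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Luo and Zhang proved that, when data is partitioned on features, a large
family of distributed algorithms needs $\Omega(\sqrt{\kappa}\log(1/\epsilon))$
communication rounds to minimize a smooth strongly convex function with
condition number $\kappa$. We give a short, self-contained proof. We choose the
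minimizer $w^*$ first and take the objective to be $\frac12\|B(w-w^*)\|^2$,
where $B$ is a combination of the identity and the shift. Smoothness and strong
convexity then come from one triangle inequality. There is no optimality system
to solve, and finite dimension needs no boundary correction. Their lower bounds
for smooth convex functions and for incremental algorithms follow from the same
estimate.
\end{abstract}

\section{Introduction}
Suppose that $m$ machines cooperate to minimize an empirical risk
\begin{equation}\label{erm}
  f(w)=\frac1n\sum_{l=1}^n\phi(w,A_{l:}),\qquad w\in\R^d,
\end{equation}
where $\phi$ is convex in $w$ and $A_{l:}$ is row $l$ of a data matrix
$A\in\R^{n\times d}$. Under a partition on features, a machine holds some
columns of $A$ and is responsible for the matching coordinates of $w$. Chen,
Luo and Zhang \cite{CLZ} formalized this setting. Their main theorem says that
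reaching accuracy $\epsilon$ on $\lambda$-strongly convex functions with
condition number $\kappa$ takes
$\Omega(\sqrt\kappa\log(\lambda\|w^*\|/\epsilon))$ rounds.

Their proof follows Nesterov \cite{Nes} and has two parts. One shows that an
algorithm reaches the coordinates of a tridiagonal quadratic only one at a
time. The other shows that this quadratic has the required curvature and a
slowly decaying minimizer. For the second part one bounds the spectrum of a
second-difference matrix, writes the optimality conditions as a three-term
recurrence, solves the characteristic equation and selects the decaying root.
In $\R^d$ one must also adjust a corner entry so that this root satisfies the
last equation.

All the steps of the second part can be dropped by working with a bidiagonal
factor of the whole Hessian, regularizer included. The paper contains the
following.
\begin{itemize}
\item A one-page proof of the main theorem of \cite{CLZ} that quotes no earlier
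result. It gives explicit constants, allows any prescribed value of $\|w^*\|$,
and avoids the factor $\sqrt\kappa+1$ lost inside the logarithm in the final
estimate of \cite{CLZ}.
\item The bound for smooth convex functions, obtained by choosing $\lambda$.
\item The bound for incremental algorithms, obtained from $n$ copies of the
same function. In \cite{CLZ} this bound rests on a theorem of Lan and Zhou
\cite{LZ}.
\end{itemize}

\noindent\textbf{Related Work} The simplest earlier argument we know is
Nesterov's, for one machine in $\ell^2$ \cite[Theorem 2.1.13]{Nes}. The plan of
tracking supports and measuring the tail of a geometric minimizer comes from
there, and we keep it. Arjevani and Shamir \cite{AS} adapted the plan to
communication rounds. The finite-dimensional corner entry appears in \cite{LZ}.
Our hard function is not new either: it is the function of \cite{LZ,CLZ} with a
rescaled minimizer (see the end of Section~\ref{sec:main}). What we contribute
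is a way of defining it that leaves almost nothing to verify.

Bidiagonal factors of the second-difference matrix are common in lower bounds;
see Han, Xie and Zhang \cite{HXZ}. The factor used here is the classical
whitening filter of a first-order autoregressive process, and shift operators
also serve as hard instances for fixed-point iterations \cite{PR}. Loginov et
al.\ \cite[Appendix H.5]{Log} obtain an exponential tail from a tridiagonal
chain with an explicit inverse. We have seen only part of that argument, and it
may overlap with ours. Drori and Taylor \cite{DT} obtain sharper single-machine
bounds by a longer interpolation argument. For incremental algorithms we borrow
the idea of giving each sample its own chain from Agarwal and Bottou \cite{AB}
and from \cite{LZ}.

\section{Notations and Preliminaries}
The norm $\|\cdot\|$ is Euclidean, $w(i)$ is coordinate $i$ of $w$, and
$e_1,\dots,e_d$ is the standard basis. For an integer $t\ge0$ put
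\[
  \E_t=\{w : w(i)=0\text{ for all }i>t\},
\]
so that $\E_0=\{0\}$ and $\E_t=\R^d$ for $t\ge d$. Upper triangular matrices,
and in particular diagonal ones, map each $\E_t$ into itself.

The coordinates are split into consecutive blocks $\cS_1,\dots,\cS_m$ of sizes
$d_1,\dots,d_m$. We write $f'_j$ for block $j$ of $\nabla f$ and $f''_{ji}$ for
block $(j,i)$ of $\nabla^2f$. A quadratic with Hessian $H$ is
$\lambda$-strongly convex and $L$-smooth when
$\lambda\|x\|^2\le x^THx\le L\|x\|^2$ for all $x$. As in \cite{CLZ}, the
condition number is $\kappa:=L/\lambda$.

\section{Definitions and Framework}
We recall the two algorithm families of \cite{CLZ}, writing $c\ge1$ for the
constant that limits the number of updates in a round.

\subsection{Non-incremental Algorithm Family}
\begin{definition}[the family $\F^{\lambda,L}$ of \cite{CLZ}]\label{def}
The input is an $L$-smooth, $\lambda$-strongly convex function of the form
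\eqref{erm}, where $\lambda=0$ is allowed. Machine $j$ holds the columns of $A$
indexed by $\cS_j$ and has a feasible set $\W_j\subseteq\R^{d_j}$, initially
$\{0\}$. In each round it takes at most $c$ \emph{steps}. A step adds to $\W_j$
a vector from
\begin{equation}\label{rule}
  \operatorname{span}\big\{u_j,\ f'_j(u),\ (f''_{jj}(u)+D)v_j,\
  f''_{ji}(u)v_i\ \ (i\ne j)\big\}.
\end{equation}
Here $u=(u_1,\dots,u_m)$, and the span runs over all diagonal $D$, all
$u_j,v_j$ in the current $\W_j$, and, for $i\neq j$, all $u_i,v_i$ that were in
$\W_i$ when the previous round ended. The output is a point
$\hat w=(\hat w_1,\dots,\hat w_m)$ with $\hat w_j\in\W_j$.
\end{definition}

The definition in \cite{CLZ} also limits each round to a constant number of
reductions of vectors in $\R^n$ and of broadcasts of local vectors. We never
use these limits, so our bounds hold with or without them.

\subsection{Incremental Algorithm Family}
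The family $\I^{\lambda,L}$ differs in one respect. At each step the machine
picks a sample $l$, possibly at random, and applies \eqref{rule} with
$g_l=\phi(\cdot,A_{l:})$ in place of $f$.

\section{Main Results}
The theorems are numbered as in \cite{CLZ}. In each, the number of machines and
the partition are arbitrary, and one function works against all algorithms in
the family. The first is the main theorem.

\begin{theorem}\label{thm:sc}
Let $L>\lambda>0$ and $\epsilon,\rho>0$. For every sufficiently large $d$ there
is a $\lambda$-strongly convex, $L$-smooth $f$ on $\R^d$ of the form
\eqref{erm}, whose minimizer has $\|w^*\|=\rho$, with the following property.
If an algorithm in $\F^{\lambda,L}$ outputs $\hat w$ with
$f(\hat w)-f(w^*)\le\epsilon$ after $R$ rounds, then
\[
  R\ \ge\ \frac{\sqrt\kappa-1}{4c}\,\log\frac{\lambda\|w^*\|^2}{4\epsilon}.
\]
\end{theorem}

For every $\rho\ge4$ the logarithm is at least $\log(\lambda\|w^*\|/\epsilon)$,
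so we recover $\Omega(\sqrt\kappa\log(\lambda\|w^*\|/\epsilon))$ as stated in
\cite{CLZ}. The factor $\sqrt\kappa-1$ is also the one in their final estimate.
Writing it as $\Omega(\sqrt\kappa)$ presumes, there as here, that $\kappa$
stays away from $1$. This is unavoidable, since at $\kappa=1$ one gradient step
finds $w^*$.

\begin{theorem}\label{thm:cvx}
Let $L,\epsilon,\rho>0$. For every sufficiently large $d$ there is a convex,
$L$-smooth $f$ on $\R^d$ of the form \eqref{erm}, with a unique minimizer of
norm $\rho$, on which any algorithm in $\F^{0,L}$ that reaches accuracy
$\epsilon$ in $R$ rounds has
\[
  R\ \ge\ \frac1{4c}\left(\frac{\|w^*\|}{4}\sqrt{\frac L\epsilon}-1\right).
\]
\end{theorem}

This is the bound $\Omega(\sqrt{L/\epsilon}\,\|w^*\|)$ of \cite{CLZ}. We turn
to incremental algorithms.

\begin{theorem}\label{thm:inc}
Let $L>\lambda>0$, $\epsilon,\rho>0$ and $n\ge1$. For every sufficiently large
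$d$ there is a $\lambda$-strongly convex, $L$-smooth $f$ on $\R^d$ of the form
\eqref{erm}, with $n$ samples and $\|w^*\|=\rho$, on which any algorithm in
$\I^{\lambda,L}$ that achieves $\mathbb E[f(\hat w)-f(w^*)]\le\epsilon$ in $R$
rounds has
\[
  R\ \ge\ \frac{n(\sqrt\kappa-1)}{4c}\,\log\frac{\lambda\|w^*\|^2}{4\epsilon}.
\]
\end{theorem}

Since $2n\sqrt\kappa\ge\sqrt{n\kappa}+n$, this implies the bound
$\Omega((\sqrt{n\kappa}+n)\log(\lambda\|w^*\|/\epsilon))$ of \cite{CLZ}. As in
their statement, $L$ is the smoothness constant of $f$. The individual losses
in our example are $nL$-smooth, so there is no conflict with upper bounds
expressed through the smoothness of each loss.

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:sc}}\label{sec:main}
Let $Zx=(0,x(1),\dots,x(d-1))^T$ be the shift, and put
\[
  a=\frac{\sqrt L+\sqrt\lambda}{2},\qquad
  b=\frac{\sqrt L-\sqrt\lambda}{2},\qquad
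  q=\frac ba\in(0,1),\qquad B=aI-bZ.
\]
Let $w^*=\gamma\,(1,q,\dots,q^{d-1})^T$, with $\gamma>0$ chosen so that
$\|w^*\|=\rho$, and define
\begin{equation}\label{hard}
  f(w)=\tfrac12\|B(w-w^*)\|^2 .
\end{equation}
This is least-squares regression with data matrix $B$, so it has the form
\eqref{erm} with $n=d$. Its Hessian is $H=B^TB$. Since $\|Zx\|\le\|x\|$, the
triangle inequality gives
\[
  \sqrt\lambda\,\|x\|=(a-b)\|x\|\ \le\ \|Bx\|\ \le\ (a+b)\|x\|=\sqrt L\,\|x\|.
\]
So $f$ is $\lambda$-strongly convex and $L$-smooth, with minimizer $w^*$ and
$f(w^*)=0$.

Because $aq=b$, we have $Bw^*=a\gamma e_1$, and hence
$\nabla f(u)=B^T(Bu-a\gamma e_1)$. The matrix $B$ maps $\E_t$ into $\E_{t+1}$
and $B^T$ is upper triangular, so
\begin{equation}\label{chain}
  u\in\E_t\quad\Longrightarrow\quad \nabla f(u),\ Hu\in\E_{t+1}.
\end{equation}

\begin{lemma}\label{lem}
After $R$ rounds on $f$, the output lies in $\E_{cR}$.
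\end{lemma}
\begin{proof}
Pad local vectors with zeros to view them in $\R^d$, and let $P_j$ be the
diagonal projection onto the coordinates $\cS_j$. Rule \eqref{rule} uses other
machines' vectors only from earlier rounds, so we may let all machines take
their steps together, $c$ per round, with idle machines adding $0$.

We claim that after $t$ steps every feasible set lies in $\E_t$. This holds for
$t=0$. If it holds for $t$, then the generators in \eqref{rule} for the next
step are
\[
  u_j,\qquad P_j\nabla f(u),\qquad P_jHv_j+Dv_j,\qquad P_jHv_i,
\]
with $u,u_j,v_j,v_i\in\E_t$. As $P_j$ and $D$ are diagonal, \eqref{chain} puts
all of them in the subspace $\E_{t+1}$, proving the claim. The output is a sum
of feasible vectors, so it lies in $\E_{cR}$.
\end{proof}

A point $w\in\E_t$ misses the tail of $w^*$. For $t\le d$,
\begin{equation}\label{tail}
  f(w)\ \ge\ \frac\lambda2\|w-w^*\|^2
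  \ \ge\ \frac\lambda2\sum_{i>t}w^*(i)^2
  \ =\ \frac{\lambda\rho^2}{2}\cdot\frac{q^{2t}-q^{2d}}{1-q^{2d}}
  \ \ge\ \frac{\lambda\rho^2}{2}\big(q^{2t}-q^{2d}\big).
\end{equation}
The final bound also holds for $t>d$, where it is negative. Take $d$ large
enough that $\lambda\rho^2q^{2d}/2\le\epsilon$. If $f(\hat w)\le\epsilon$, then
Lemma~\ref{lem} and \eqref{tail} give $\lambda\rho^2q^{2cR}\le4\epsilon$.
Therefore
\begin{equation}\label{finish}
  \log\frac{\lambda\rho^2}{4\epsilon}\ \le\ 2cR\log\frac1q
  \ =\ 2cR\log\Big(1+\frac{2}{\sqrt\kappa-1}\Big)
  \ \le\ \frac{4cR}{\sqrt\kappa-1},
\end{equation}
which is Theorem~\ref{thm:sc}.\qed

\medskip
\noindent\emph{Remark (not used in the proofs).} The matrix $B^TB$ is
tridiagonal. Its entries next to the diagonal are $-(L-\lambda)/4$, and its
diagonal entries are $(L+\lambda)/2$, except for the last one, which is
\[
  a^2=\frac{L-\lambda}{4}\cdot\frac{\sqrt\kappa+3}{\sqrt\kappa+1}+\lambda .
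\]
So for $\gamma=q$, the function \eqref{hard} is that of \cite{CLZ} up to an
additive constant. The corner entry $(\sqrt\kappa+3)/(\sqrt\kappa+1)$, which is
inserted by hand there, appears here by itself.

\subsection{Proof of Theorem \ref{thm:cvx}}
Put $\lambda=16\epsilon/\rho^2$, so that $\sqrt\kappa=(\rho/4)\sqrt{L/\epsilon}$.
If $\lambda\ge L$, the claimed bound is at most $0$, and
$\frac L2\|w-\rho e_1\|^2$ will do. Otherwise take the function \eqref{hard}.
Rule \eqref{rule} is the same for $\F^{0,L}$ as for $\F^{\lambda,L}$, so
\eqref{finish} applies, and its left side equals $\log4>1$.\qed

\subsection{Proof of Theorem \ref{thm:inc}}
Some machine $j$ owns at least $d/m$ coordinates. Among them choose disjoint
intervals $T_1,\dots,T_n$ of length $p=\lfloor d/(mn)\rfloor$, and let $T_0$
consist of all other coordinates of $\R^d$. Write $w_T$ for the restriction of
$w$ to $T$. Let $h$ be the function \eqref{hard} in dimension $p$, with
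minimizer of norm $\rho/\sqrt n$. Let $A_{l:}$ be the indicator vector of
$T_l$, and define the loss on these $n$ distinct rows by
\[
  g_l(w)=n\,h(w_{T_l})+\frac\lambda2\|w_{T_0}\|^2,
  \qquad\text{so that}\qquad
  f(w)=\sum_{l=1}^nh(w_{T_l})+\frac\lambda2\|w_{T_0}\|^2 .
\]
Then $f$ is $\lambda$-strongly convex and $L$-smooth, its minimum is $0$, and
its minimizer has norm $\rho$.

Fix any run, and let $t_l$ count the steps so far at which machine $j$ has
picked sample $l$. We claim that $w_{T_l}\in\E_{t_l}\subseteq\R^p$ for all
$w\in\W_j$ and $1\le l\le n$. This is true initially. In a step with sample
$l$, the generators in \eqref{rule} restrict on $T_l$ to
\[
  u_{T_l},\qquad n\nabla h(u_{T_l}),\qquad (n\nabla^2h+D')v_{T_l},\qquad 0,
\]
where $D'$ is diagonal and $u_{T_l},v_{T_l}\in\E_{t_l}$. By \eqref{chain} they
lie in $\E_{t_l+1}$. In a step with any other sample the derivative terms
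vanish on $T_l$, so the restrictions stay in $\E_{t_l}$. The claim follows by
induction.

After $R$ rounds $\sum_lt_l\le cR$. Applying \eqref{tail} to each copy of $h$,
and then the inequality of arithmetic and geometric means, we get
\[
  f(\hat w)\ \ge\ \frac{\lambda\rho^2}{2}
  \Big(\frac1n\sum_{l=1}^nq^{2t_l}-q^{2p}\Big)
  \ \ge\ \frac{\lambda\rho^2}{2}\big(q^{2cR/n}-q^{2p}\big).
\]
This holds in every run, and so in expectation. Take $d$ large enough that
$\lambda\rho^2q^{2p}/2\le\epsilon$. Then $\mathbb E f(\hat w)\le\epsilon$ gives
$\lambda\rho^2q^{2cR/n}\le4\epsilon$, and \eqref{finish} holds with $R/n$ in
place of $R$.\qed

\section{Conclusion}
The three lower bounds of \cite{CLZ} all come from one bidiagonal least-squares
problem. This form also shows where $\sqrt\kappa$ comes from. The curvature
bounds ask for $a-b=\sqrt\lambda$ and $a+b=\sqrt L$, and the minimizer then
decays at the rate $b/a=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Like the original
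proof, ours relies on the span rule \eqref{rule} and makes no claim about
algorithms outside it.

\end{document}
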